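# Altimeter-Aided Inertial Navigation Has a Velocity-Affine Linear Embedding Only on Planets That Attract Like Homogeneous Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks on which planets the inertial navigation equations can be made exactly linear by adding auxiliary states, as the $\mathrm{SE}_5(3)$ embedding does under constant gravity. The coefficients of the linear system may depend on the Inertial Measurement Unit (IMU) and on one altimeter, meaning a regular scalar function of position. Velocity must be recoverable linearly once the attitude is known. For embeddings that are affine in the velocity, a class containing the $\mathrm{SE}_5(3)$ construction, we give a complete answer. Such an embedding exists on a region outside the planet's convex hull, however small, if and only if the planet attracts like a homogeneous ellipsoid and the altimeter's level surfaces are confocal with it. Fifteen states then suffice. With bounded coefficients and uniform observability, they yield a globally exponentially convergent observer. The proof rests on a local converse of Ivory's formula for the attraction of an ellipsoid. Without the velocity-affine restriction, we show that WGS 84 normal gravity admits no finite-dimensional embedding when the altimeter is constant at sea level. The obstruction is Somigliana's constant.

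## I. Introduction

An Inertial Navigation System (INS) integrates the readings of a gyroscope and an accelerometer, which together form the IMU, to obtain the attitude, velocity and position of a vehicle. An accelerometer does not sense gravitation, so the integration needs a gravity model. Over short distances a constant vector is adequate. Over long distances the model must be evaluated at the vehicle's position, which is one of the unknowns when GPS is unavailable.

Under constant gravity the equations are group affine on $\mathrm{SE}_2(3)$, which leads to local stability guarantees for the invariant extended Kalman filter [2]. Auxiliary states give stronger guarantees. Building on [3], [4], Benahmed, Berkane and Hamel [1] embed the state in $\mathrm{SE}_5(3)$. The translational error becomes exactly linear, and their observer is almost globally stable for generic measurements under uniform observability. Liu and Shen [5] construct linear embeddings for a wider class of systems on groups; see also the tutorial [6].

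The rotation of the Earth can be absorbed by a change of velocity variable [7]. Position-dependent gravity, however, destroys the group-affine property on $\mathrm{SE}_2(3)$ [8]. For a spherical planet, a classical remedy is to evaluate the inverse-cube factor from an altimeter [9]. To our knowledge, it has not been asked whether more auxiliary states, or another altimeter, could handle a nonspherical planet. The general embedding criteria of [10]–[12] concern state matrices that depend at most on the input, whereas here the state matrix also depends on a measurement.

In this paper, we study this question for rotating planets, on regions outside their convex hull, and for embeddings from which velocity is read linearly.

1. A velocity-affine embedding exists exactly for the field of a homogeneous ellipsoid with a confocal altimeter (Theorem 1). A Riccati observer is then available for all the measurement types of [1] (Theorem 4).
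2. An embedding in $\mathrm{SE}_n(3)$ with the IMU-independent error structure of [1] exists exactly when that ellipsoid is a sphere, and $n=5$ suffices (Theorem 2).
3. Allowing arbitrary dependence on velocity does not help if there is no altimeter, or for WGS 84 gravity with an altimeter that is constant at sea level (Theorem 3).

The main step is a rigidity result for gravitational fields (Proposition 1). The converse theorems of Dive and Nikliborc, surveyed in [14], and the recent confocal characterization [15] concern bodies of uniform density and their potentials throughout an interior domain. Proposition 1 assumes nothing about the density, and its affine hypothesis concerns only a small open set of empty space. One step adapts the classical quadric ansatz of Lamé and Darboux, presented in [16], in which the potential itself is assumed constant on quadrics.

## II. Notation

The canonical basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $[x]_\times y=x\times y$. We write $\otimes$ for the Kronecker product, $\mathrm{vec}$ for column stacking, $\|\cdot\|_F$ for the Frobenius norm, and $[A,B]=AB-BA$. The group $\mathrm{SE}_n(3)$ consists of the matrices
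$$\mathcal T_n(R,z)=\begin{bmatrix}R&z\\0&I_n\end{bmatrix},\qquad R\in\mathrm{SO}(3),\quad z\in\mathbb R^{3\times n},$$
and $\mathfrak{se}_n(3)$ is its Lie algebra. Smooth means $C^\infty$. A map is *affine on a set* if it agrees there with some $p\mapsto Mp+m$. A *segment* is a straight line segment of positive length.

## III. Problem Formulation

### A. Kinematic Model

We use a frame attached to a planet that rotates with constant angular velocity $\Omega\in\mathbb R^3$, possibly zero.

**Assumption 1 (Planet).** The gravitation is $g=\nabla U$, where $U$ is harmonic on $\mathcal E=\mathbb R^3\setminus\mathcal P$, the set $\mathcal P$ is compact and convex, and $U=\mu/\|p\|+O(\|p\|^{-2})$ at infinity with $\mu>0$. The vehicle moves in a nonempty connected open set $\mathcal D\subset\mathcal E$.

Every mass distribution supported in $\mathcal P$ produces such a potential. The function $U$ is analytic, and its expansion in spherical harmonics gives
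$$g=-\mu p/\|p\|^3+O(\|p\|^{-3}),\qquad \nabla^2U=O(\|p\|^{-3}).\tag{1}$$

Let $f(p)=g(p)-[\Omega]_\times^2p$ denote gravity including the centrifugal term. The position, velocity and attitude satisfy
$$\dot p=v,\qquad \dot v=Ra+f(p)-2\Omega\times v,\qquad \dot R=R[\omega]_\times-[\Omega]_\times R,\tag{2}$$
where $\omega$ and $a$ are the gyroscope and accelerometer readings.

An *altimeter* is a smooth function $h:\mathcal D\to\mathbb R$ with no critical points and with connected level sets. Any smooth function of position is an altimeter on a suitable neighborhood of a regular point.

### B. Objective

If the whole position is measured, $f(p)$ is a known input. Our objective is to determine when a single function of position is enough to make (2) linear.

**Definition 1 (Linear Embedding).** Let $h:\mathcal D\to\mathbb R$ be any function. A *linear embedding scheduled by $h$* is a smooth map $\Phi:\mathrm{SO}(3)\times\mathcal D\times\mathbb R^3\to\mathbb R^N$ such that
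$$\tfrac{d}{dt}\Phi=A(h(p),\omega,a)\,\Phi+B(h(p),\omega,a),\qquad v=L(R)\,\Phi\tag{3}$$
along all solutions of (2), for all inputs. No regularity is required of $A$, $B$ or $L$. The embedding is *velocity-affine* if $\Phi(R,p,\cdot)$ is affine for every $(R,p)$.

Other aiding measurements may enter the output equations, but not (3). For constant gravity, the embedding of [1] is velocity-affine, as is its body-frame form $R^\top[p\ \ v\ \ e_1\ \ e_2\ \ e_3]$. More generally, an embedding is velocity-affine whenever the accelerometer enters only through an additive term depending on $(h,\omega,a,R)$, since $\partial_v\Phi$ is then independent of $v$. The dimension $N$ and the dependence on $(R,p)$ are unrestricted. Lifts that contain $\|v\|^2$ are not velocity-affine, but they are covered by Theorem 3.

## IV. Main Result

We first exhibit a family of planets that admit an embedding, and then show that it is the only family in the velocity-affine class. After that we treat Lie group embeddings, arbitrary embeddings and observer design. Assumption 1 holds throughout.

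### A. Motivation

Let $p_c\in\mathbb R^3$, put $x=p-p_c$, and let $S$ be a symmetric $3\times3$ matrix with smallest eigenvalue zero. The confocal ellipsoids
$$x^\top(S+\lambda I_3)^{-1}x=1,\qquad\lambda>0,$$
fill the complement of the *focal disc* $\mathcal F=\{p_c+S^{1/2}u:\|u\|\le1\}$, which lies in a plane. They define an analytic function $\lambda(p)>0$ that extends continuously by zero to $\mathcal F$.

By Ivory's classical formula [13, Ch. VII], each of these ellipsoids, filled uniformly with gravitational parameter $\mu$, has the exterior potential
$$U_{S,p_c}(p)=\frac{3\mu}{4}\int_{\lambda(p)}^\infty\frac{1-x^\top(S+sI_3)^{-1}x}{\sqrt{\det(S+sI_3)}}\,ds.\tag{4}$$
The integrand vanishes at the lower limit, so
$$\nabla U_{S,p_c}=-\Gamma(\lambda)(p-p_c),\qquad \Gamma(\lambda)=\frac{3\mu}{2}\int_\lambda^\infty\frac{(S+sI_3)^{-1}}{\sqrt{\det(S+sI_3)}}\,ds.\tag{5}$$
For $S=0$ this is the field of a sphere, with $\lambda=\|x\|^2$ and $\Gamma=\mu\lambda^{-3/2}I_3$.

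In the field (5), the vector $\chi=(p,v,\mathrm{vec}R)\in\mathbb R^{15}$ satisfies $\dot\chi=A\chi+B$ with
$$A=\begin{bmatrix}0&I_3&0\\-\Gamma(\lambda)-[\Omega]_\times^2&-2[\Omega]_\times&a^\top\otimes I_3\\0&0&-[\omega]_\times\otimes I_3-I_3\otimes[\Omega]_\times\end{bmatrix},\quad B=\begin{bmatrix}0\\\Gamma(\lambda)p_c\\0\end{bmatrix}.\tag{6}$$
Thus measuring $\lambda$ makes navigation exactly linear around any homogeneous ellipsoid, whatever its axis of rotation.

### B. Characterization of Velocity-Affine Embeddings

The first lemma holds for every linear embedding. It shows that, along curves of constant $h$, gravity is generated by a linear differential equation.

**Lemma 1.** *Suppose that a function $h$ schedules a linear embedding of dimension $N$. Then there are a smooth map $\psi:\mathcal D\to\mathbb R^{N+1}$ and matrix functions $\Lambda_1,\Lambda_2,\Lambda_3,H$ such that*
$$\partial_{p_i}\psi=\Lambda_i(h)\psi,\qquad f=H(h)\psi.\tag{7}$$
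*Moreover, no level set of $h$ contains a segment.*

**Proof:** See Appendix B. ∎

**Lemma 2.** *If an altimeter $h$ schedules a velocity-affine embedding, then $g$ is affine on every level set of $h$.*

**Proof:** See Appendix C. ∎

The next result shows that this property forces the field (5).

**Proposition 1 (Local Converse of Ivory's Formula).** *Suppose that $g$ is affine on every level set of an altimeter $h$. Then there is a pair $(S,p_c)$ such that*
$$U=U_{S,p_c}\text{ on }\mathcal E\setminus\mathcal F,\qquad \mathcal D\cap\mathcal F=\emptyset,\qquad \lambda\text{ is a function of }h\text{ on }\mathcal D.\tag{8}$$

**Proof:** See Appendix D. ∎

**Theorem 1.** *Under Assumption 1, the following are equivalent for an altimeter $h$.*

*(a) It schedules a velocity-affine embedding of some finite dimension.*

*(b) Condition (8) holds for some $(S,p_c)$.*

*(c) It schedules the 15-dimensional embedding $\chi=(p,v,\mathrm{vec}R)$.*

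**Proof:** Lemma 2 and Proposition 1 give (a)⇒(b). Equation (6) gives (b)⇒(c), and (c)⇒(a) is immediate. ∎

Since $\mathcal D$ may be arbitrarily small, an embedding near one point fixes the entire exterior field up to finitely many parameters. The necessity proof uses only motions with $R=I_3$, so letting $A$ and $B$ depend on a measured attitude would not enlarge the class of planets.

### C. Embeddings in $\mathrm{SE}_n(3)$

An *$\mathrm{SE}_n(3)$ embedding* is a linear embedding $\Phi=\mathrm{vec}X$, with $X=\mathcal T_n(R,z(R,p,v))$, whose dynamics have the form
$$\dot X=\mathcal G(h)X+X\,\mathcal U(h,\omega,a)+[X,D(h)],\qquad D=\mathrm{diag}(0_{3\times3},\bar A^\top),\tag{9}$$
where $\mathcal G,\mathcal U\in\mathfrak{se}_n(3)$. For two solutions of (9), the error $E=X\hat X^{-1}$ obeys $\dot E=[\mathcal G-D,E]$, which does not involve the IMU. This is the structure used in [1].

**Theorem 2.** *An altimeter schedules an $\mathrm{SE}_n(3)$ embedding for some $n$ if and only if (8) holds with $S=0$. In that case one can take $n=5$ and*
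$$z=[\,p\ \ \ v+\Omega\times p\ \ \ e_1\ \ e_2\ \ e_3\,],\qquad\bar A=\begin{bmatrix}0&1&0\\-\kappa&0&\kappa p_c^\top\\0&0&-[\Omega]_\times\end{bmatrix},\quad\kappa=\frac{\mu}{\lambda^{3/2}}.\tag{10}$$

**Proof:** See Appendix E. ∎

The variable $v+\Omega\times p$ comes from [7]. The matrix $\bar A$ of [1] is the flat-planet limit of (10), in which $\Omega=0$, $\kappa\to0$ and $\kappa p_c\to g$.

### D. Obstructions to Arbitrary Embeddings

We now drop the velocity-affine restriction and consider two standard families of gravity models.

A *spherical-harmonic model of degree $d$* is $U=\sum_{l=0}^dY_l(p)/\|p\|^{2l+1}$, where $Y_l$ is a homogeneous harmonic polynomial of degree $l$ and $Y_0=\mu$.

A *level spheroid* is an ellipsoid of revolution $\Sigma$ about the spin axis $e_3$, centered at the origin, on which $U+\frac12\|\Omega\times p\|^2$ is constant. Let its semi-axes be $r_e>r_p$, and let $f_e,f_p>0$ be the magnitudes of gravity at the equator and poles. Its potential is harmonic outside the focal disc of $\Sigma$, which we take as $\mathcal P$. Along the meridian $p(\theta)=(r_e\cos\theta,0,r_p\sin\theta)$, Somigliana's formula [17, Ch. 2] reads
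$$f=-\frac{f_e}{r_p}\left(1+\frac{k\,r_e^2\sin^2\theta}{r_e^2\sin^2\theta+r_p^2\cos^2\theta}\right)\begin{bmatrix}r_p\cos\theta\\0\\r_e\sin\theta\end{bmatrix},\qquad k=\frac{r_pf_p}{r_ef_e}-1.\tag{11}$$
The number $k$ is Somigliana's constant.

**Theorem 3.** *The following statements concern all linear embeddings in the sense of Definition 1.*

*(i) No planet admits an embedding with $h$ constant, that is, without an altimeter.*

*(ii) Fix $\Omega$ and let $d>(N+2)^2$. For Lebesgue-almost every spherical-harmonic model of degree $d$, no altimeter on any region schedules an embedding of dimension $N$.*

*(iii) Let $U$ be the potential of a level spheroid $\Sigma$ that meets $\mathcal D$. Some function $h$ that is constant on $\mathcal D\cap\Sigma$ schedules an embedding if and only if $k=0$.*

**Proof:** See Appendix F. ∎

### E. Observer Design and Uniform Observability

Suppose that (8) holds. Each generic measurement $\eta$ of [1], referred to the planet frame, gives a linear equation $C_i\chi=y_i$. In the table, the vectors $\xi$ and $b$ are known and $\gamma\in\{0,1\}$.

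| Measurement | $C_i$ | $y_i$ |
|---|---|---|
| (i) landmark or direction, $\eta=R^\top(\xi-\gamma p)$ | $[\gamma I_3\ \ \ 0\ \ \ \eta^\top\otimes I_3]$ | $\xi$ |
| (ii) position with lever arm, $\eta=p+Rb$ | $[I_3\ \ \ 0\ \ \ b^\top\otimes I_3]$ | $\eta$ |
| (iii) velocity, $\eta=v$ | $[0\ \ \ I_3\ \ \ 0]$ | $\eta$ |
| (iv) body-frame velocity, $\eta=R^\top v$ | $[0\ \ \ {-I_3}\ \ \ \eta^\top\otimes I_3]$ | $0$ |

Stack the available rows into $C(t)$ and $y(t)$. With $A,B$ from (6) and constant positive definite matrices $Q,V,P(0)$, consider
$$\dot{\hat\chi}=A\hat\chi+B+PC^\top Q(y-C\hat\chi),\qquad\dot P=AP+PA^\top-PC^\top QCP+V.\tag{12}$$
Write $\hat\chi=(\hat p,\hat v,\mathrm{vec}\hat Z)$. As in [5], the attitude is reconstructed algebraically: $\hat R$ is a rotation nearest to $\hat Z$ in Frobenius norm. It may jump during the transient.

The pair $(A,C)$ is *uniformly observable* if there are $\delta,\epsilon>0$ such that every solution of $\dot{\tilde\chi}=A\tilde\chi$ satisfies $\int_t^{t+\delta}\|C\tilde\chi\|^2\ge\epsilon\|\tilde\chi(t)\|^2$ for all $t\ge0$.

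**Theorem 4.** *Suppose that (8) holds, and that $(A(t),C(t))$ is continuous, bounded and uniformly observable. Then $\hat p-p$, $\hat v-v$ and $\hat R-R$ converge exponentially to zero from every $\hat\chi(0)\in\mathbb R^{15}$.*

**Proof:** The error $\tilde\chi=\chi-\hat\chi$ satisfies $\dot{\tilde\chi}=(A-PC^\top QC)\tilde\chi$ exactly. Under the stated hypotheses this Kalman–Bucy error equation is globally exponentially stable; see [19]. Since $\hat R$ is nearest to $\hat Z$, we have $\|\hat R-R\|_F\le2\|\hat Z-R\|_F$. ∎

Under constant gravity, horizontal position cannot be observed from directions, velocity and altitude. On an ellipsoidal planet it can.

**Lemma 3.** *Let $A$ and $C$ be bounded. Suppose that the outputs include (iii) or (iv), together with two directions $\eta_j=R^\top\xi_j$ and their cross product, where $\|\xi_1\times\xi_2\|$ is bounded away from zero. If $\Gamma(\lambda(t))+[\Omega]_\times^2\succeq k_0I_3$ for some $k_0>0$ and all $t$, then $(A,C)$ is uniformly observable.*

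**Proof:** See Appendix G. ∎

For a sphere, the last condition says that the vehicle stays uniformly below the synchronous radius.

## V. Application to Earth Models

**The $J_2$ model.** The second moments of a homogeneous ellipsoid give
$$U_{S,p_c}=\frac{\mu}{\|x\|}+\mu\,\frac{3x^\top Sx-\|x\|^2\,\mathrm{tr}S}{10\|x\|^5}+O(\|x\|^{-5}).\tag{13}$$
Hence every planet agrees through degree two with exactly one field (4).

For the oblate $J_2$ model, this field has $S=5J_2r_e^2\,\mathrm{diag}(1,1,0)$. Its next zonal coefficient is $J_4=-\frac{15}{7}J_2^2$, whereas the $J_2$ model has $J_4=0$. By Theorem 1, the $J_2$ model has no velocity-affine embedding with any altimeter. It acquires one after a correction of order $J_2^2$, whose leading coefficient for the Earth is $J_4\approx-2.5\times10^{-6}$.

The required altimeter measures $\lambda$, which is different from height above sea level. The confocal ellipsoid through the Earth's equator passes about 4.1 km above the poles.

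**WGS 84.** Here $k\approx1.93185\times10^{-3}$ [18]. By Theorem 3(iii), neither geodetic height nor the normal geopotential schedules an embedding of any finite dimension on a region that meets the reference ellipsoid.

**Surface vehicles.** For a vehicle confined to the surface of a homogeneous ellipsoidal body, $\lambda$ is a known constant. Equations (6) and (12) then apply without an altitude sensor.

## VI. Conclusion

Altimeter-aided navigation around a planet has a velocity-affine linear embedding precisely when the field is that of a homogeneous ellipsoid and the altimeter is confocal. The group structure (9) further requires a sphere. Within these two classes, additional auxiliary states cannot accommodate any other planet.

For embeddings with arbitrary dependence on velocity we obtained the obstructions of Theorem 3, but not a full classification. Whether Theorem 1 holds without the velocity-affine restriction remains open.

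## Appendix

### A. Two Preliminary Facts

**Fact 1.** *There is no segment in $\mathcal E$ along which $g$ is an exponential polynomial of arc length $t$, that is, a finite sum of polynomials times $e^{\zeta t}$ with $\zeta\in\mathbb C$. In particular, $g$ is affine on no segment.*

Since $\mathcal P$ is convex, such a segment extends to a half-line in $\mathcal E$, on which the formula persists by analyticity. An exponential polynomial that tends to zero decays exponentially. But (1) gives $t^2\|g\|\to\mu>0$.

**Fact 2.** *Let $\Sigma$ be a smooth surface containing no segment. If a smooth function $\phi$ satisfies $\nabla\phi=Mp+m$ on $\Sigma$, then $M$ is symmetric.*

For tangent vectors $u,u'$ we have $u'^\top Mu=u'^\top\nabla^2\phi\,u$, which is symmetric in $u,u'$. Writing $M-M^\top=[\beta]_\times$, we get $\beta^\top(u\times u')=0$. So the constant vector $\beta$ is everywhere tangent to $\Sigma$. If it were nonzero, its integral curves would be segments in $\Sigma$.

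### B. Proof of Lemma 1

Append the constant $1$ to $\Phi$, so that $B$ is absorbed into $A$. Set $R=I_3$ and $\omega=\Omega$, which gives $\dot R=0$, and regard $\Phi$ as a function of $(p,v)$. Define
$$\mathcal L=v^\top\nabla_p+(f-2\Omega\times v)^\top\nabla_v,$$
and put $A_0(c)=A(c,\Omega,0)$ and $A_i(c)=A(c,\Omega,e_i)-A_0(c)$. Taking $a=0$ and $a=e_i$ in (3) gives, for all $(p,v)$,
$$\mathcal L\Phi=A_0(h)\Phi,\qquad\partial_{v_i}\Phi=A_i(h)\Phi.\tag{14}$$

Let $\psi=\Phi(\cdot,0)$. At $v=0$, the first identity gives $\sum_jf_j\partial_{v_j}\Phi=A_0\psi$. Differentiating the first identity in $v_i$ and then setting $v=0$ gives
$$\partial_{p_i}\psi-2\sum_j(\Omega\times e_i)_jA_j\psi+\sum_jf_j\,\partial_{v_j}\partial_{v_i}\Phi=A_0A_i\psi.$$
The last sum equals $A_i\sum_jf_j\partial_{v_j}\Phi=A_iA_0\psi$, because $A_i(h)$ does not depend on $v$. Hence the first equation of (7) holds with
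$$\Lambda_i=[A_0,A_i]+2\sum_j(\Omega\times e_i)_jA_j.$$
Applying $\mathcal L$ to $v=L(I_3)\Phi$ and setting $v=0$ gives the second, with $H=L(I_3)A_0$.

On a segment where $h$ is constant, (7) is a linear differential equation with constant coefficients. Then $f$, and hence $g=f+[\Omega]_\times^2p$, is an exponential polynomial there. This contradicts Fact 1.

### C. Proof of Lemma 2

Keep the conventions of Appendix B, and let $\mathcal V$ be the real span of the components of $\Phi$. It contains each $v_i$. By (14), for every $\phi\in\mathcal V$ and every level set $\Sigma$, the function $\mathcal L\phi$ agrees on $\Sigma\times\mathbb R^3$ with an element of $\mathcal V$.

Write $\phi=K_\phi(p)^\top v+\psi_\phi(p)$. Then
$$\mathcal L\phi=v^\top(\partial_pK_\phi)v+(\nabla\psi_\phi+2\Omega\times K_\phi)^\top v+K_\phi^\top f.\tag{15}$$
The quadratic term must vanish on every level set, so $\partial_pK_\phi$ is skew-symmetric throughout $\mathcal D$. Thus $K_\phi$ is a Euclidean Killing field: $K_\phi=\alpha_\phi+\beta_\phi\times p$ with constant vectors $\alpha_\phi,\beta_\phi$.

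Fix $\Sigma$ and $i$. The function $\mathcal Lv_i=f_i-2(\Omega\times v)_i$ agrees on $\Sigma\times\mathbb R^3$ with some $\phi\in\mathcal V$. Therefore, on $\Sigma$, we have $\psi_\phi=f_i$ and $K_\phi$ is constant.

In turn, $\mathcal L\phi$ agrees there with some $\phi'\in\mathcal V$. The terms of (15) that are linear in $v$ give
$$\nabla\psi_\phi=K_{\phi'}-2\Omega\times K_\phi=[\beta_{\phi'}]_\times p+m\quad\text{on }\Sigma,$$
with $m$ constant. By Lemma 1 and Fact 2, $\beta_{\phi'}=0$. Since $\Sigma$ is connected, $f_i-m^\top p$ is constant on it. So $f$, and hence $g$, is affine on $\Sigma$.

### D. Proof of Proposition 1

**Step 1: The level sets are quadrics.** Let $\Sigma_c=h^{-1}(c)$ for $c$ in the open interval $h(\mathcal D)$, and write $g=M(c)p+m(c)$ on $\Sigma_c$. By Fact 1, $\Sigma_c$ contains no segment, so it is not planar. Four affinely independent points of $\Sigma_c$ determine $M(c)$ and $m(c)$, and these points can be moved smoothly with $c$. Hence $M$ and $m$ are smooth. By Fact 2, $M$ is symmetric.

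The function $U-\frac12p^\top M(c)p-m(c)^\top p$ has zero gradient on the connected surface $\Sigma_c$. It therefore equals a constant $q_0(c)$ there, which is smooth in $c$. Put
$$q(c,p)=\tfrac12p^\top M(c)p+m(c)^\top p+q_0(c),\qquad F=\partial_cq,\qquad\tau=\mathrm{tr}M.$$
On functions of $(c,p)$, the symbol $\nabla$ denotes the gradient in $p$ at fixed $c$.

We have $U(p)=q(h(p),p)$ and $\nabla U(p)=\nabla q(h(p),p)$. Differentiating the first identity and using the second gives $F(h(p),p)=0$. Differentiating once more gives, on $\Sigma_c$,
$$\nabla F=-F_c\nabla h,\qquad\nabla^2U=M+\nabla F\,\nabla h^\top.$$
Since $U$ is harmonic, taking the trace yields
$$\tau=F_c\|\nabla h\|^2,\qquad\|\nabla F\|^2=\tau F_c\quad\text{on }\Sigma_c.\tag{16}$$

Suppose that $\tau$ vanished on an interval. Then $\nabla F=M'p+m'$ would vanish on the corresponding nonplanar surfaces, so $M'=0$ and $m'=0$. Thus $g$ would be affine on an open set, contrary to Fact 1. The levels with $\tau\ne0$ therefore form a dense open set.

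At such a level, $\nabla F\ne0$ on $\Sigma_c$, so $\Sigma_c$ is an open piece of the quadric $F(c,\cdot)=0$. Planes, cones, cylinders, one-sheeted hyperboloids and hyperbolic paraboloids are ruled, and $\Sigma_c$ contains no segment. The quadric is therefore an ellipsoid (E), a two-sheeted hyperboloid (H) or an elliptic paraboloid (P).

**Step 2: The quadrics are confocal.** Fix $c_0$ with $\tau(c_0)\neq0$, and let $c$ be near $c_0$. A polynomial of degree at most two that vanishes on an open piece of one of these three quadrics is a multiple of its equation. So (16) gives the polynomial identity
$$\tau F_c-\|\nabla F\|^2=\sigma(c)F,$$
with $\sigma$ smooth.

Let $\rho\ne0$ solve $\tau\rho'=\sigma\rho$. Put $G=F/\rho$, and replace $c$ by the parameter $s$ defined by $ds/dc=-4\rho/\tau$ and $s(c_0)=0$. Then
$$G_s+\tfrac14\|\nabla G\|^2=0,\qquad q_s=-\tfrac14\tau G.\tag{17}$$

The first equation is an ordinary differential equation for the coefficients of $G$. Choose $\rho(c_0)$ and Cartesian coordinates $x$ that put $G(0,\cdot)$ in normal form. Substitution and uniqueness give
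$$\text{(E), (H):}\quad G=\sum_{i=1}^3\frac{x_i^2}{\alpha_i+s}-1,\qquad\qquad\text{(P):}\quad G=\sum_{i=1}^2\frac{x_i^2}{\alpha_i+s}-2x_3-s.$$
In cases (E) and (P) all $\alpha_i$ are positive. In case (H), $\alpha_1,\alpha_2<0<\alpha_3$.

Taking the Laplacian of the second equation in (17) gives $\tau_s=-\frac\tau2\sum_i(\alpha_i+s)^{-1}$. Hence
$$\tau=\tau_*\prod_i|\alpha_i+s|^{-1/2},\qquad\tau_*\ne0.\tag{18}$$
These formulas and (17) extend $G$, $\tau$ and $q$ analytically to the largest interval $\mathcal J\ni0$ on which no $\alpha_i+s$ vanishes. For $x\ne0$, the function $G$ is strictly decreasing in $s$. The root $s(x)\in\mathcal J$ of $G(s,x)=0$ is therefore unique and analytic wherever it exists.

**Step 3: Continuation to infinity.** Choose $x^0\in\Sigma_{c_0}$ where the normal is not parallel to $e_3$. In case (H), orient the third axis so that $x_3^0>0$. The sheet through $x^0$ bounds a convex solid; let $w_1$ be its outward normal at $x^0$.

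Choose $w_2$ with $w_2^\top(x-x^0)<0$ on $\mathcal P$. This condition is open in $w_2$, so we may take $w_1,w_2,e_3$ linearly independent. Then
$$\mathcal C=\{u:\ w_1^\top u>0,\ w_2^\top u>0,\ u_3>0\}$$
is a nonempty open convex cone, and $x^0+\mathcal C$ misses both $\mathcal P$ and the solid.

The root $s(x)$ exists on all of $x^0+\mathcal C$. In cases (E) and (P), $G(0,x)>0$ there and $G(s,x)<0$ for large $s$. In case (H), $G(0,x)<0$ there and $G(s,x)\to+\infty$ as $s\downarrow-\alpha_3$.

The identity $U=q(s(x),x)$ holds near $x^0$, so it holds on $x^0+\mathcal C$ by analyticity. Differentiating it twice and using (17) gives
$$\nabla^2U=M(s)-\tau(s)\,\nu\nu^\top,\qquad\nu=\nabla G/\|\nabla G\|.$$
Since $\nabla^2G$ is diagonal, the off-diagonal entries of $M$ do not depend on $s$. By (1), along each ray $x^0+tu$ with $u\in\mathcal C$,
$$\tau\nu_i\nu_j=M_{ij}+O(t^{-3}),\qquad i\ne j,\quad t\to\infty.\tag{19}$$

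**Step 4: Only ellipsoids occur.**

*Case (P).* Take $u\in\mathcal C$ with $u_1\ne0$. For each $\zeta>0$,
$$t^{-1}G(t\zeta,x^0+tu)\to(u_1^2+u_2^2)/\zeta-2u_3-\zeta.$$
The limit is strictly decreasing in $\zeta$ and vanishes at $\zeta_0=\|u\|-u_3>0$. Hence $s/t\to\zeta_0$. It follows that $t\tau\to\tau_*/\zeta_0$ and $\nabla G\to2(u_1/\zeta_0,u_2/\zeta_0,-1)$. So $t\tau\nu_1\nu_3$ has a finite nonzero limit, which contradicts (19).

*Case (H).* Take any $u\in\mathcal C$ with $u_1u_2u_3\ne0$. For each $s\in\mathcal J$,
$$t^{-2}G(s,x^0+tu)\to\sum_iu_i^2/(\alpha_i+s).$$
The limit decreases strictly from $+\infty$ to $-\infty$ on $\mathcal J$, so $s(x^0+tu)$ tends to its zero $\bar s$. The vector $\nu$ tends to a unit vector $\bar\nu$ proportional to $(u_i/(\alpha_i+\bar s))_i$. Its entries are nonzero, and $\bar\nu^\top u=0$.

By (19), $M_{ij}=\tau(\bar s)\bar\nu_i\bar\nu_j\ne0$ for $i\neq j$. Dividing $\bar\nu^\top u=0$ by $\tau(\bar s)\bar\nu_1\bar\nu_2\bar\nu_3$ gives
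$$u_1/M_{23}+u_2/M_{13}+u_3/M_{12}=0.$$
This fixed linear relation cannot hold on an open set of vectors $u$.

**Step 5: Identification of the potential.** We are in case (E). Let $p_c$ be the center, and put $S=\mathrm{diag}(\alpha_i)-\alpha_{\min}I_3$ in the coordinates $x$. Then $\lambda=s+\alpha_{\min}$. Integrating the second equation of (17) up to $s=\infty$ and using (18) gives
$$U=q_\infty-\frac{\tau_*}{3\mu}U_{S,p_c}\quad\text{on }x^0+\mathcal C,$$
where $q_\infty$ is a polynomial. It tends to zero along every ray of the cone, so $q_\infty=0$. Comparing the terms of order $1/\|p\|$ gives $\tau_*=-3\mu$.

The set $\mathcal E\setminus\mathcal F$ is connected. Indeed, by the separation argument of Step 3, each of its points is joined to infinity by a ray that misses both compact convex sets. Hence $U=U_{S,p_c}$ on $\mathcal E\setminus\mathcal F$.

By (13), the far field determines $p_c$ and the traceless part of $S$, and therefore $S$ itself. So the pair $(S,p_c)$ does not depend on $c_0$. We have shown that $\lambda$ is constant on $\Sigma_c$ for a dense set of levels. Since $\lambda$ is continuous and $h$ is a submersion, the same holds for every level. The constant is positive because $\mathcal F$ is planar and $\Sigma_c$ is not. This proves (8).

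### E. Proof of Theorem 2

*Sufficiency.* Take $\mathcal G=\mathrm{diag}(-[\Omega]_\times,0_{5\times5})$, and let $\mathcal U$ have top block row $[\,[\omega]_\times\ \ 0\ \ a\ \ 0_{3\times3}]$. The columns of $z$ in (10) satisfy
$$\dot z_1=-\Omega\times z_1+z_2,\qquad\dot z_2=-\Omega\times z_2+Ra-\kappa z_1+\kappa p_c.$$
The last three columns form the constant matrix $I_3$, and $-[\Omega]_\times I_3+I_3[\Omega]_\times=0$. These identities give (9). Also, $v=z_2-\Omega\times z_1$.

*Necessity.* Let $\mathcal G_R,\mathcal U_R$ be the rotational blocks of $\mathcal G,\mathcal U$, and let $\mathcal G_j,\mathcal U_j$ be their translational columns. The attitude block of (9) gives
$$(\mathcal G_R+[\Omega]_\times)R=R([\omega]_\times-\mathcal U_R)$$
for all $R$. Both bracketed matrices are skew-symmetric and independent of $R$, so both vanish. The remaining columns satisfy
$$\dot z_j=-\Omega\times z_j+\sum_l\bar A_{jl}(h)z_l+\mathcal G_j(h)+R\,\mathcal U_j(h,\omega,a).\tag{20}$$

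Varying $a$ in (20) shows that $\partial_vz_j=RT_j(h)R^\top$ for some matrix $T_j(h)$. Varying $\omega$ shows that the derivative of $z_j$ along $R[\omega]_\times$ does not depend on $v$. Hence $RT_jR^\top$ does not depend on $R$, which forces $T_j=\beta_j(h)I_3$. The terms of (20) that are quadratic in $v$ show that $\beta_j$ is constant. The vector $\beta=(\beta_j)$ is nonzero, since $v$ can be recovered from $X$. The embedding is thus velocity-affine, and Theorem 1 gives (8).

Now set $R=I_3$, $\omega=\Omega$ and $a=0$, and write $z_j=\beta_jv+\psi_j(p)$. The terms of (20) that are linear in $v$ give
$$\partial_p\psi_j=\beta_j[\Omega]_\times+(\bar A\beta)_jI_3.$$
On a level set, $\psi_j$ therefore equals $\beta_j\Omega\times p+(\bar A\beta)_jp$ plus a constant. Substituting this into the terms independent of $v$ gives
$$\beta_jg=(\bar A^2\beta)_j\,p+\text{constant}$$
on that level set. The level set is not planar, so $\Gamma(\lambda)$ is a multiple of $I_3$. By (5), distinct eigenvalues of $S$ give distinct eigenvalues of $\Gamma(\lambda)$. Hence $S=0$.

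### F. Proof of Theorem 3

**(i)** If $h$ is constant, its level set $\mathcal D$ contains segments. This contradicts Lemma 1.

**(ii)** Suppose that an embedding of dimension $N$ exists near $p^0\ne0$. After relabeling the axes, the level set through $p^0$ contains a curve $p^0+(\theta,y(\theta),0)$ with $y(0)=0$. Along this curve, (7) determines the derivatives of $f$ of orders $0,\dots,d-1$ at $\theta=0$.

This gives $3d$ smooth equations between the coefficients of the model and the parameters
$$p^0,\qquad y'(0),\dots,y^{(d-1)}(0),\qquad\Lambda_1,\ \Lambda_2,\ H,\ \psi(p^0),$$
where the matrices are evaluated at $h(p^0)$. The number of scalar parameters is
$$3+(d-1)+2(N+1)^2+4(N+1)=d+2(N+2)^2<3d.$$

We claim that the equations have full rank in the model coefficients. The models are Kelvin transforms of harmonic polynomials of degree at most $d$, so their linear span realizes every harmonic $d$-jet at $p^0$. If $u$ is the curve's tangent vector, the $j$-th derivative of $g$ along the curve is $(u^\top\nabla)^j\nabla U$ plus terms involving lower derivatives of $U$. This leading term takes every value in $\mathbb R^3$ as the part of the jet of degree $j+1$ varies. To see this, use coordinates with first axis along $u$ and the harmonic polynomials
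$$\mathrm{Re}(x_1+\mathrm ix_2)^{j+1},\qquad \mathrm{Im}(x_1+\mathrm ix_2)^{j+1},\qquad \mathrm{Im}(x_1+\mathrm ix_3)^{j+1}.$$
The claim follows by triangularity.

The solutions of the $3d$ equations therefore form a manifold whose dimension is smaller than that of the coefficient space. Its projection to the coefficient space has measure zero. There are finitely many relabelings of the axes, which completes the argument.

**(iii)** Suppose that an embedding exists. The set $\mathcal D\cap\Sigma$ contains an arc of a meridian, which we may take to be $p(\theta)$. On this arc $h$ has a constant value $c$, and (7) gives
$$\frac{d\psi}{d\theta}=\big(-r_e\sin\theta\,\Lambda_1(c)+r_p\cos\theta\,\Lambda_3(c)\big)\psi.$$
This linear equation has entire coefficients. So $f=H(c)\psi$ extends to an entire function of $\theta\in\mathbb C$. If $k\ne0$, however, the third component of (11) has a pole where $\sin^2\theta=-r_p^2/(r_e^2-r_p^2)$. Hence $k=0$.

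Conversely, let $k=0$. By (11) and axial symmetry, each $g_i$ is a constant multiple of $p_i$ on $\Sigma$. With $S=(r_e^2-r_p^2)\,\mathrm{diag}(1,1,0)$, equation (5) shows that $\partial_iU_{S,0}$ is a nonzero constant multiple of $p_i$ on $\Sigma$. Both functions are harmonic outside $\Sigma$ and vanish at infinity, so they are proportional by the maximum principle. By (1) the factor is one. Thus $U=U_{S,0}$ on $\mathcal E$ by analyticity, and $h=\lambda$ schedules the embedding (6).

### G. Proof of Lemma 3

Let $\tilde\chi=(\tilde p,\tilde v,\mathrm{vec}\tilde Z)$ solve $\dot{\tilde\chi}=A\tilde\chi$ on $[t,t+1]$, and let $\varepsilon$ be the $L^2$ norm of $C\tilde\chi$ on this interval. We show that $\tilde\chi(t)=O(\varepsilon)$, with constants independent of $t$.

The matrix $[\eta_1\ \ \eta_2\ \ \eta_1\times\eta_2]$ has a bounded inverse, and $\|\tilde Z\|_F$ is constant in time. Hence $\tilde Z=O(\varepsilon)$. The velocity output then gives $\|\tilde v\|_{L^2}=O(\varepsilon)$, so $\tilde p(s)=\tilde p(t)+O(\varepsilon)$ on the interval.

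With $K=\Gamma(\lambda)+[\Omega]_\times^2$, we have
$$\dot{\tilde v}=-K\tilde p-2\Omega\times\tilde v+\tilde Za.$$
Multiply by $\varphi(s)=(s-t)(t+1-s)$ and integrate by parts. This gives $\big(\int_t^{t+1}\varphi K\big)\tilde p(t)=O(\varepsilon)$. Since $\int_t^{t+1}\varphi K\succeq(k_0/6)I_3$, we obtain $\tilde p=O(\varepsilon)$. The displayed equation now gives $\|\dot{\tilde v}\|_{L^2}=O(\varepsilon)$, and therefore $\tilde v(t)=O(\varepsilon)$.
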